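\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\ed}{\mathrm{ed}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ha}{\hat a}

\title{Data-driven Median Strings:\\ Statistical and Computational Optimality of the Factor Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A median string is a prediction of a random string that minimizes the expected edit distance to the outcome. Learning one from samples is the goal of minimum Bayes risk decoding under word or character error. Returning a single sample comes within a factor 2 of optimal, and it has been open whether this factor can be improved, either with few samples or in polynomial time. We show that it cannot, already for binary strings. For strings of length at most $N$ and any fixed $\eps>0$, reaching the factor $2-\eps$ requires $N^{\Omega(1/\log\log N)}$ samples, regardless of running time. Moreover, no polynomial-time algorithm reaches $2-\eps$, even when it is given the distribution, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(k^{O(\log\log k)})$. Both results come from one construction, in which an alignment of two strings plays the prover in a sum-check protocol.

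\textbf{Keywords}: median string, edit distance, minimum Bayes risk, sample complexity, hardness of learning
\end{abstract}

\section{Introduction}

In sequence prediction, one outputs a string $a$ and is then scored against a random string $Z$. A standard score is the edit distance $\ed(a,Z)$, the least number of insertions, deletions and substitutions that turn $a$ into $Z$. When $Z$ has distribution $F$, we write
\[
L(a)=\bE_{Z\sim F}[\ed(a,Z)].
\]
A minimizer $a^*$ of $L$ is called a \textit{median string} \citep{kohonen}. In the data-driven problem, an algorithm sees only $n$ independent samples from $F$ and returns a string $\ha$. This is the situation in minimum Bayes risk decoding, where $F$ is the output distribution of a speech or language model \citep{goel,eikema}. We measure an algorithm by the ratio $L(\ha)/L(a^*)$, and assume nothing about $F$ beyond a bound $N$ on the length of its strings.

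By the triangle inequality, returning one sample gives an expected ratio of at most 2. Under many other metrics, a few more samples bring the ratio close to 1. On the real line, $O(1/\eps^2)$ samples give $1+\eps$ for every distribution \citep{levi}. The same holds in $\ell_1$ of any dimension \citep{carmel}, and hence for the Hamming distance on strings of any length.

For the edit distance, the analogous question has remained open, and so has its computational version. No polynomial-time algorithm is known to beat the factor 2 by a constant, even when $F$ is given as a list of strings \citep{cdk21}. The two questions are linked. The median of a constant number of strings can be found by dynamic programming, so a length-free guarantee for the empirical median would give a polynomial-time algorithm.

In this paper we answer both questions in the negative.

\subsection{Existing and New Results}

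Table~\ref{tab} summarizes our results. Theorem~\ref{thm:samples} shows that, in the worst case over $F$, as many as $N^{c/\log\log N}$ samples give no better ratio than a single sample. Theorem~\ref{thm:time} shows that polynomial time gives no better ratio either, under a standard complexity assumption. Both lower bounds use binary strings, and both allow the algorithm to return any string.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
& Previously Known & This Paper\\
\hline
Samples & ratio $2$ with one sample & ratio $2-\eps$ needs $N^{\Omega(1/\log\log N)}$\\
& ratio $1+\eps$ with $O(N/\eps^2)$ samples & samples (\textbf{Theorem~\ref{thm:samples}})\\
& \citep{indyk} & \\
\hline
Time & ratio $2$ in polynomial time & ratio $2-\eps$ in polynomial time implies\\
& ratio $1$ is NP-hard & $\mathrm{NP}\subseteq\mathrm{DTIME}(k^{O(\log\log k)})$\\
& \citep{nicolas} & (\textbf{Theorem~\ref{thm:time}})\\
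\hline
\end{tabular}
\caption{Guarantees on $L(\ha)/L(a^*)$ for binary strings of length at most $N$. Here $\eps>0$ is any constant.}
\label{tab}
\end{table}

We know of no earlier sample lower bound for this problem that grows with $N$. We also know of no earlier hardness result for any constant ratio above 1.

\paragraph{Technical highlights.}
We encode each constraint of a constraint satisfaction problem as a string. All constraints satisfied by one assignment are at distance about $\Lambda$ from a common center, for a scale $\Lambda$. If few constraints can be satisfied together, then every string is at average distance at least about $2\Lambda$ from them (Theorem~\ref{thm:encode}).

Each string lists the transcripts of a sum-check protocol in a nested, periodic order. An alignment chooses the prover's next message by shifting one string against the other by less than a period. Such a shift leaves almost all of both strings aligned, so the gap survives many rounds. Alignments also preserve order, which forces the prover to fix each message before seeing the next coin.

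The price is that a message appears only as a difference between positions in two strings, so neither string can check it alone. We therefore use a linear protocol, and postpone the only check to a small graph at the end. Distances in that graph produce the factor 2.

\paragraph{High-level takeaway.}
Under the Hamming distance, all samples share one system of coordinates, and one can vote in each coordinate. Under the edit distance, every small set of samples may align well in a way that says nothing about the next sample. A guarantee better than 2 for a decoder with few samples must therefore use some property of the distribution.

\subsection{Further Related Work}

\paragraph{Medians from samples.}
\citet{ackermann} turn dimension-free sample bounds for medians into clustering algorithms. \citet{ckp} give a nearly optimal bound in Euclidean space. For minimum Bayes risk decoding, \citet{ichihara} prove additive bounds of order $n^{-1/2}$ under assumptions on the utility function.

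\paragraph{Algorithms for strings.}
Computing an exact median string is NP-hard \citep{higuera,nicolas}. For permutations under the Ulam metric, the factor 2 can be beaten \citep{cdk21}, even by combining a constant number of the inputs \citep{cdk23}. Our results show that this does not extend to general strings. The factor 2 has also been a barrier for sum-of-pairs multiple alignment \citep{gusfield,bafna}, and Appendix~\ref{apx} shows that it is optimal there too.

\paragraph{Origins of our tools.}
The low cost of shifts underlies the non-embeddability results of \citet{khot} and \citet{rabani}. \citet{ako} nest shifts recursively to prove query lower bounds for edit distance. Our protocol is the sum-check protocol \citep{lfkn} for an inner product, as in \citet{aaronson}. The closest construction is that of \citet{cglrr}, who encode interactive proofs in longest common subsequences. There the common subsequence is a vanishing fraction of the strings, which leaves no constant gap in edit distance. Finally, representing vertices of a graph by edge sets modulo cycles is a known device \citep[see e.g.][]{arzhantseva}.

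\section{Preliminaries}

We use two standard facts about edit distance. Both can be read off an optimal alignment.
\begin{itemize}
\item[(E1)] If $a$ is cut into consecutive pieces $a_1,\dots,a_\Lambda$, then any string $x$ can be cut into consecutive, possibly empty, pieces $w_1,\dots,w_\Lambda$ with $\sum_p\ed(a_p,w_p)=\ed(a,x)$.
\item[(E2)] Given disjoint substrings of $a$, all but at most $\ed(a,x)$ of them occur intact in $x$, in the same order.
\end{itemize}

\paragraph{Known upper bounds.}
For independent $Z,Z'\sim F$ we have $\bE[L(Z')]=\bE[\ed(Z',Z)]\le2L(a^*)$. The bound $O(N/\eps^2)$ follows from the argument of \citet{indyk}. Suppose $\eps\le1$ and $L(a)>(1+\eps)L(a^*)$. Then $\ed(a,Z)-\ed(a^*,Z)$ has absolute value at most $\ed(a,a^*)\le L(a)+L(a^*)$, and its mean is at least $\frac\eps3(L(a)+L(a^*))$. By Hoeffding's inequality, $a$ is an empirical median with probability at most $e^{-n\eps^2/18}$. A union bound finishes the argument, because an empirical median has length at most $2N$.

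\begin{definition}
Consider $k$ left variables and $k$ right variables, with values in $S=\{0,\dots,s-1\}$. A \textit{constraint} is a triple $e=(j_1,j_2,\Gamma)$ with $j_1,j_2\in[k]$ and $\emptyset\ne\Gamma\subseteq S^2$. An assignment $\theta=(\theta_1,\theta_2)\in S^k\times S^k$ \textit{satisfies} $e$ if $(\theta_1(j_1),\theta_2(j_2))\in\Gamma$. An \textit{instance} $\cE$ is a nonempty list of constraints. Its \textit{value} $\val(\cE)$ is the largest fraction of them that one assignment satisfies. Its \textit{degree} is the largest number of them that share a variable.
\end{definition}

\section{Encoding Constraints as Strings}

We first construct the strings that are used in both lower bounds.

\begin{theorem}\label{thm:encode}
There is an absolute constant $C$ with the following property. Fix $s\ge2$, and let $k$ be a sufficiently large power of two. There are an integer $\Lambda\ge1$, a number $\xi>0$ that tends to $0$ as $k\to\infty$, and for each constraint $e$ a binary string $x_e$ of length at most $k^{C\log\log k}$, such that:
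\begin{itemize}
\item[(a)] For every assignment $\theta$ there is a binary string $a_\theta$ with $\ed(a_\theta,x_e)\le(1+\xi)\Lambda$ for all $e$ satisfied by $\theta$.
\item[(b)] For every instance $\cE$ of degree at most $\Delta$ and every string $a$,
\[
\frac1{|\cE|}\sum_{e\in\cE}\min\{\ed(a,x_e),2\Lambda\}\ \ge\ 2\Lambda\big(1-\val(\cE)-\Delta\xi\big).
\]
\end{itemize}
The integer $\Lambda$ and the string $x_e$ can be computed from $(s,k,e)$ in time $k^{O(\log\log k)}$.
\end{theorem}

Write $k=2^\ell$, and let $q$ be a prime with $\ell^{1/10}\le q\le2\ell^{1/10}$. For large $k$ we have $q\ge s$, and we regard $S$ as a subset of $\bF_q$.

\subsection{A Linear Protocol}

Let $\bK=\bF_q[X]/(P)$, where $P$ is irreducible of degree 20, so that $|\bK|\ge\ell^2$. We identify elements of $\bK$ with polynomials of degree at most 19. The protocol starts from a \textit{claim} $u_0=\tau\in\bF_q$, and alternates between \textit{messages} and \textit{coins}.
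\begin{itemize}
\item In round $i=1,\dots,\ell$, a message $(b_i,b_i')\in\bK^2$ is followed by a coin $\rho_i\in\bK$. We set
\[
f_i(Y)=b_i+(u_{i-1}-2b_i-b_i')Y+b_i'Y^2,\qquad u_i=f_i(\rho_i).
\]
The message thus selects an arbitrary $f_i$ of degree at most 2 with $f_i(0)+f_i(1)=u_{i-1}$.
\item In the last round, a message $Q\in\bF_q[X]$ of degree at most 18 is followed by a coin $\rho\in\bF_q$. The \textit{output} is the polynomial $u_\ell+QP$ evaluated at $\rho$.
\end{itemize}
We write $V_r(\tau,g)\in\bF_q$ for the output under coins $r$ and messages $g$. The messages and coins take up $60\ell+20$ symbols of $\bF_q$.

\begin{lemma}\label{lem:protocol}
The protocol has the following properties.
\begin{itemize}
\item[(i)] For fixed $r$, the output $V_r(\tau,g)$ is $\bF_q$-linear in $(\tau,g)$.
\item[(ii)] There are elements $y_\vartheta(r),c_j(r)\in\bF_q$, for $\vartheta\in\bF_q^k$ and $j\in[k]$, with the following property. For all $\vartheta$ and $j$ there are messages $g$, each depending only on $\vartheta$, $j$ and the earlier coins, such that $V_r(\vartheta(j),g)=y_\vartheta(r)c_j(r)$ for all $r$.
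\item[(iii)] Let $\tau,g,r$ be random, with each coin uniform given $\tau$ and all earlier messages and coins. Then $\Pr[\tau\ne0\text{ and }V_r(\tau,g)=0]\le\eta$, where $\eta=2/\ell+38/q$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) holds because every update is linear.

For (ii), identify $[k]$ with $\{0,1\}^\ell$. Let $\tilde\vartheta$ and $\chi_j$ be the multilinear extensions to $\bK^\ell$ of $\vartheta$ and of the indicator of $j$. Select
\[
f_i(Y)=\sum_{z\in\{0,1\}^{\ell-i}}(\tilde\vartheta\chi_j)(\rho_1,\dots,\rho_{i-1},Y,z).
\]
This has degree at most 2, and $f_i(0)+f_i(1)=u_{i-1}$ when $u_0=\vartheta(j)$. Let $A,A'\in\bF_q[X]$ represent the values of $\tilde\vartheta$ and $\chi_j$ at $(\rho_1,\dots,\rho_\ell)$. Then $AA'=u_\ell+QP$ for some $Q$ of degree at most 18, which we take as the last message. The output is $A(\rho)A'(\rho)$, so we set $y_\vartheta(r)=A(\rho)$ and $c_j(r)=A'(\rho)$.

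For (iii), if $u_{i-1}\ne0$ then $f_i\ne0$, so $u_i=0$ with conditional probability at most $2/|\bK|\le2/\ell^2$. If $u_\ell\ne0$, then $u_\ell+QP$ is a nonzero polynomial of degree at most 38. It vanishes at $\rho$ with conditional probability at most $38/q$.
\end{proof}

\subsection{The Strings}

\paragraph{A graph of labels and tests.}
A \textit{label} is a tuple $\alpha=(\bar\sigma_h,y_h,\bar v_h)_{h=1,2}\in\bF_q^6$. A \textit{test} $\beta$ consists of a nonempty $\Gamma\subseteq S^2$ and a tuple $(\sigma_h,c_h,v_h)_{h=1,2}\in\bF_q^6$. We join $\alpha$ and $\beta$ by an edge if
\begin{equation}\label{eq:adj}
(\sigma_1-\bar\sigma_1,\sigma_2-\bar\sigma_2)\in\Gamma
\qquad\text{and}\qquad
v_h-\bar v_h=y_hc_h\quad(h=1,2).
\end{equation}
Every test has a neighbor. We add a root adjacent to all labels, which makes this bipartite graph connected. Its edge set $E$ has size at most $q^6+2^{s^2}s^2q^8$, which is at most $\ell$ for large $k$.

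We regard sets of edges as vectors in $\bF_2^E$. The sets in which all degrees are even form the \textit{cycle space}, which we identify linearly with $\bF_2^D$ for some $D\le\ell$. For each vertex $\omega$, fix a path $\Pi_\omega\in\bF_2^E$ from the root to $\omega$.

\paragraph{Transcripts.}
A \textit{transcript} $t=(t_1,\dots,t_M)$ lists, in this order:
\begin{itemize}
\item two claims $\sigma_1,\sigma_2\in\bF_q$;
\item the messages $g_1$ and coins $r_1$ of one run of the protocol, in the order of that run;
\item the messages $g_2$ and coins $r_2$ of a second run;
\item $D$ bits, which name an element $z(t)$ of the cycle space.
\end{itemize}
Thus $M=\Theta(\ell)$, and $t_i\in\mathbb Z_{q_i}$ with $q_i\in\{2,q\}$. Write $v_h=V_{r_h}(\sigma_h,g_h)$. For an assignment $\theta$ and a constraint $e=(j_1,j_2,\Gamma)$, define the label and the test
\[
\alpha_\theta(t)=\big(\sigma_h,y_{\theta_h}(r_h),v_h\big)_{h=1,2},\qquad
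\beta_e(t)=\Big(\Gamma,\big(\sigma_h,c_{j_h}(r_h),v_h\big)_{h=1,2}\Big).
\]
Neither depends on the last $D$ bits. The \textit{payload} of a vertex $\omega$ under $t$ is $\Pi_\omega+z(t)\in\bF_2^E$.

Consider a payload of a test $\beta$ and a payload of a test $\beta'$. Their sum has odd degree exactly at $\beta$ and $\beta'$, or nowhere if $\beta=\beta'$. In particular it has even degree at every label. This gives the following property.
\begin{itemize}
\item[(P)] The Hamming distance between the two payloads is even. If it is 0, then $\beta=\beta'$. If it is 2, then $\beta\ne\beta'$ and their sum is a path $\beta,\alpha,\beta'$ through a label $\alpha$.
\end{itemize}

\paragraph{Blocks.}
For a vertex $\omega$ and a transcript $t$, form a binary word from four parts:
\begin{itemize}
\item $2M+1$ zeros;
\item $M+1$ copies of a fixed-length encoding of the coins $(r_1,r_2)$;
\item the payload of $\omega$ under $t$;
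\item $2M+1$ zeros.
\end{itemize}
All such words have the same length $m$, with $5M<m\le\ell^{O(1)}$. If the $i$th bit of the word is $b$, replace it by the \textit{cell} $1\,0^{2i+b}\,1$. We call the resulting string the \textit{block} of $(\omega,t)$. It has length at most $B=m(2m+3)$. The cells that encode coins or payload are called \textit{inner} cells.

Changing one bit of the word costs one insertion or deletion. Also, any occurrence of $1\,0^{2i+b}\,1$ in a concatenation of blocks is a cell with index $i$ and bit $b$.

\paragraph{Ordering the blocks.}
Let $R=2qM^2B$ and $\Lambda=R^M$. A \textit{position} is a tuple $p\in\{0,\dots,R-1\}^M$, and positions are ordered lexicographically. The transcript $t(p)$ has entries $p_i\bmod q_i$. We define
\begin{itemize}
\item $x_e$ as the concatenation, over all $p$, of the blocks of $(\beta_e(t(p)),t(p))$;
\item $a_\theta$ as the concatenation, over all $p$, of the blocks of $(\alpha_\theta(t(p)),t(p))$.
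\end{itemize}
These strings have length at most $B\Lambda=\ell^{O(\ell)}=k^{O(\log\log k)}$, with absolute constants in the exponents. They can be written down within the stated time. We set $\xi=3/M+2\eta$, which tends to 0.

\subsection{Analysis}

We need two lemmas about arbitrary alignments. The first shows that a substring close to a block identifies a block.

\begin{lemma}\label{lem:local}
Let $w$ be a substring of $x_e$ at edit distance at most $M$ from some block $b$.
\begin{itemize}
\item[(i)] There is a block $b'$ of $x_e$ such that $w$ contains all inner cells of $b'$ and no inner cell of any other block. The blocks $b$ and $b'$ have the same coins. We say that $w$ \emph{covers} $b'$.
\item[(ii)] If $w'$ is another such substring, of some $x_{e'}$, then $\ed(w,w')$ is at least the Hamming distance between the payloads of the blocks that $w$ and $w'$ cover.
\end{itemize}
\end{lemma}

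\begin{proof}
The string $w$ has at most $2m+M$ ones, so it contains at most $m+M/2$ complete cells. By (E2), all but $M$ cells of $b$ occur in $w$, in order. Each of these occurrences is a cell of $x_e$ with the same index and bit. Among them are one of index at most $M+1$ and a later one of index at least $m-M$.

If these two lay in different blocks, then $w$ would contain at least $2(m-M)>m+M/2$ cells. So they lie in one block $b'$, and $w$ contains its cells $M+1,\dots,m-M$, which include all inner cells. If $w$ also contained an inner cell of another block, then it would contain at least $(m-M)+(2M+2)$ cells, which is again too many. Finally, one of the $M+1$ copies of the coins of $b$ has all of its cells intact in $w$. These are inner cells, so they belong to $b'$. This proves (i).

For (ii), take any index at which the payloads differ. The corresponding cell of $b'$ occurs in $w$, and by (i) it does not occur in $w'$. These cells are disjoint, so (E2) applies.
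\end{proof}

The second lemma shows that order-preserving matchings of blocks behave like provers who cannot see future coins.

\begin{lemma}\label{lem:sound}
Let $\cE$ have degree at most $\Delta$. For each $e\in\cE$, let $\phi_e$ be an increasing map from a subset of the positions to the positions, such that $t(\phi_e(p))$ and $t(p)$ always have the same coins. Then one can discard at most a fraction $1/M+2\Delta\eta$ of all $|\cE|\Lambda$ pairs $(e,p)$ so that the following holds. For every position $p$ and label $\alpha$, at most $\val(\cE)|\cE|$ constraints $e$ have $(e,p)$ retained, $\phi_e(p)$ defined, and $\beta_e(t(\phi_e(p)))$ adjacent to $\alpha$.
\end{lemma}

\begin{proof}
\emph{Step 1: turning matchings into provers.}
For $i<M$, the \textit{$i$-history} of $p$ is $(p_1,\dots,p_i,\lfloor p_{i+1}/q_{i+1}\rfloor)$. The $M$-history is $p$ itself. The $i$-history determines all earlier histories. Since $R$ is a multiple of $2q$, for uniform $p$ the entries $t_{i+1}(p),\dots,t_M(p)$ are independent and uniform given the $i$-history.

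Fix $e$. Call an $i$-history \textit{split} if $\phi_e$ maps two of its positions to positions whose first $i$ coordinates are not identical. No $M$-history is split. For $i<M$, the $i$-histories are disjoint intervals of $q_{i+1}R^{M-i-1}$ positions each. The length-$i$ prefix of $\phi_e(p)$ is nondecreasing in $p$ and takes at most $R^i$ values, so fewer than $R^i$ of the $i$-histories are split. They contain at most a fraction $q/R$ of the positions. We discard $(e,p)$ if some history of $p$ is split, which removes a fraction at most $Mq/R\le1/M$ of the pairs.

We now define a transcript $t^e(p)$ for every $p$. Its coins are those of $t(p)$. For any other entry $i$, look at the $i$-history of $p$. If it is not split and contains some $p'$ in the domain of $\phi_e$, then set $t^e_i(p)=t_i(\phi_e(p'))$, which does not depend on the choice of $p'$. Otherwise set $t^e_i(p)=0$. Thus $t^e_i(p)$ is a function of the $i$-history. Moreover, $t^e(p)=t(\phi_e(p))$ whenever $\phi_e(p)$ is defined and $(e,p)$ has not been discarded.

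\emph{Step 2: discarding collisions.}
Let $\sigma^e_h,g^e_h,v^e_h$ be the claims, messages and outputs of $t^e(p)$. Say that $e$ \textit{collides} at $p$ if, for some side $h$ and some $e'\in\cE$ with the same variable $j_h$, we have $\sigma^e_h\ne\sigma^{e'}_h$ and $v^e_h=v^{e'}_h$. By Lemma~\ref{lem:protocol}(i),
\[
v^e_h-v^{e'}_h=V_{r_h}\big(\sigma^e_h-\sigma^{e'}_h,\ g^e_h-g^{e'}_h\big).
\]
Let $p$ be uniform. If a coin starts at entry $i+1$, then it is uniform given the $i$-history, and the $i$-history determines the first $i$ entries of both $t^e(p)$ and $t^{e'}(p)$. Hence Lemma~\ref{lem:protocol}(iii) applies to each of the at most $2\Delta$ choices of $(h,e')$. So $e$ collides with probability at most $2\Delta\eta$, and we discard these pairs as well.

\emph{Step 3: reading off an assignment.}
Fix $p$ and $\alpha=(\bar\sigma_h,y_h,\bar v_h)_{h=1,2}$, and consider the constraints counted in the statement. For each such $e$, give its variable on side $h$ the value $\sigma^e_h-\bar\sigma_h$. By \eqref{eq:adj}, these values satisfy $e$. If two such constraints $e,e'$ share the variable $j$ on side $h$, then \eqref{eq:adj} gives
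\[
v^e_h=\bar v_h+y_hc_j(r_h)=v^{e'}_h .
\]
Since $e$ does not collide, $\sigma^e_h=\sigma^{e'}_h$. The values are therefore consistent, and one assignment satisfies all of these constraints.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:encode}]
We prove the two parts separately.

\paragraph{Upper-bounding the distance to $a_\theta$.}
Let $\theta$ satisfy $e=(j_1,j_2,\Gamma)$. For each transcript $t$ we define an offset $\gamma(t)$, to be added to $t$ entry by entry. On coins it is zero. On the claim $\sigma_h$ it is $\theta_h(j_h)$. On the messages of run $h$ it equals the messages of Lemma~\ref{lem:protocol}(ii) for $(\theta_h,j_h)$. By linearity, adding $\gamma(t)$ increases $v_h$ by $y_{\theta_h}(r_h)c_{j_h}(r_h)$. Hence $\alpha=\alpha_\theta(t)$ and $\beta=\beta_e(t+\gamma(t))$ satisfy \eqref{eq:adj}.

It follows that $\Pi_\alpha+\Pi_\beta+\{\alpha\beta\}$ lies in the cycle space, and we let this element be the offset on the last $D$ bits. The payload of $\alpha$ under $t$ and the payload of $\beta$ under $t+\gamma(t)$ then differ only in the edge $\alpha\beta$. The two blocks have the same coins, so they are at edit distance 1. Note that $\gamma_i(t)$ depends only on $t_1,\dots,t_{i-1}$.

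We now align $a_\theta$ with $x_e$ from the top down. For a prefix $(p_1,\dots,p_{i-1})$, call the blocks at positions with this prefix a \textit{segment} of depth $i-1$. It consists of $R$ segments of depth $i$, numbered by $p_i$. Initially we pair the two segments of depth 0.

Suppose that a segment of $a_\theta$ of depth $i-1$ is paired with one of $x_e$. The prefix of the former determines $\gamma_i\in\{0,\dots,q_i-1\}$. We pair its subsegment number $p_i$ with subsegment number $p_i+\gamma_i$ of the latter, for all $p_i<R-\gamma_i$. We delete or insert the $2\gamma_i$ unpaired subsegments, at cost at most $2qBR^{M-i}$.

There are at most $R^{i-1}$ pairs of depth $i-1$, so these operations cost at most $2qMB\Lambda/R=\Lambda/M$ in total. At depth $M$ there remain at most $\Lambda$ pairs of blocks. Each pair has transcripts of the form $t$ and $t+\gamma(t)$, and so costs 1. This proves (a).

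\paragraph{Lower-bounding the distance to any string.}
Fix $a$. If $\ed(a,x_e)\ge2\Lambda$ for all $e\in\cE$, there is nothing to prove. Otherwise choose $e_0\in\cE$ with $\ed(a,x_{e_0})<2\Lambda$, and let $b_p$ be the block of $x_{e_0}$ at position $p$. By (E1), we can cut $a$ into pieces $a_p$ with $\sum_p\ed(b_p,a_p)<2\Lambda$. Call $p$ \textit{good} if $\ed(b_p,a_p)\le M-1$. All but a fraction $2/M$ of the positions are good.

By (E1) again, we can cut each $x_e$ into pieces $w_{e,p}$ with $\sum_p\ed(a_p,w_{e,p})=\ed(a,x_e)$. Call $(e,p)$ \textit{cheap} if $\ed(a_p,w_{e,p})\le1$. Edit distances are integers, so
\[
\min\{\ed(a,x_e),2\Lambda\}\ge2\,\big|\{p:(e,p)\text{ is not cheap}\}\big|.
\]
It therefore suffices to show that at most a fraction $\val(\cE)+\Delta\xi$ of the pairs are cheap.

If $p$ is good and $(e,p)$ is cheap, then $\ed(b_p,w_{e,p})\le M$. By Lemma~\ref{lem:local}(i), $w_{e,p}$ covers a block of $x_e$ with the same coins as $b_p$. Let $\phi_e(p)$ be the position of that block. The map $\phi_e$ is increasing, because the pieces $w_{e,p}$ are disjoint and in order. We apply Lemma~\ref{lem:sound} to these maps.

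Fix a good $p$, and consider the blocks covered by $w_{e,p}$ over all cheap pairs $(e,p)$. Any two of these pieces are within edit distance 2. By Lemma~\ref{lem:local}(ii), any two of the payloads are within Hamming distance 2. We claim that all of their tests are adjacent to one label.

If the payloads are all equal, then so are the tests, and any neighbor will do. Otherwise take two distinct payloads $\pi_1,\pi_2$, with tests $\beta_1,\beta_2$. By (P), $\pi_1+\pi_2$ is a path $\beta_1,\alpha,\beta_2$. Let $\pi_3$ be any payload different from both, with test $\beta_3$. By (P), the three tests are distinct, and $\pi_1+\pi_3$ and $\pi_2+\pi_3$ are also paths of two edges. The three paths sum to zero, and $\pi_2+\pi_3$ avoids $\beta_1$. So the edge $\beta_1\alpha$ lies in $\pi_1+\pi_3$, and $\beta_3$ is adjacent to $\alpha$. This proves the claim.

By Lemma~\ref{lem:sound}, each good $p$ is thus in at most $\val(\cE)|\cE|$ retained cheap pairs. Adding the discarded pairs and the positions that are not good, the fraction of cheap pairs is at most
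\[
\val(\cE)+\frac1M+2\Delta\eta+\frac2M\le\val(\cE)+\Delta\xi .\qedhere
\]
\end{proof}

\section{Statistical Lower Bound}

We now lower-bound the number of samples needed by any (possibly randomized) algorithm, with no limit on its running time.

\begin{theorem}\label{thm:samples}
There is an absolute constant $c>0$ such that the following holds for every $\eps\in(0,1)$ and all sufficiently large $N$. For every algorithm that uses $n\le N^{c/\log\log N}$ samples, there is a distribution on binary strings of length at most $N$ under which
\[
\Pr\big[L(\ha)\le(2-\eps)L(a^*)\big]\le\exp\big(-N^{c/\log\log N}\big).
\]
\end{theorem}

Together with the guarantee for one sample, this determines the minimax value of $\bE[L(\ha)]/L(a^*)$. It equals $2-o(1)$ as $N\to\infty$, uniformly over $1\le n\le N^{c/\log\log N}$.

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
Fix an integer $s>4/\eps$. Let $k$ be the largest power of two that is at most $N^{1/(C\log\log N)}$, so that the strings of Theorem~\ref{thm:encode} have length at most $N$. With $c=1/(3C)$ and $N$ large, we have $n\le N^{c/\log\log N}\le\sqrt k$.

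\paragraph{Defining the distributions.}
For $j\in[k]$ and $\tau\in S$, let $x_{j,\tau}$ be the string of the constraint $(j,j,\{(\tau,\tau)\})$. Draw $\vartheta$ uniformly from $S^k$, and let $F_\vartheta$ be the law of $x_{j,\vartheta(j)}$ for uniform $j\in[k]$. The assignment $(\vartheta,\vartheta)$ satisfies all $k$ of the constraints that $F_\vartheta$ uses. So Theorem~\ref{thm:encode}(a) gives $L(a^*)\le(1+\xi)\Lambda$ under $F_\vartheta$.

\paragraph{Lower-bounding the loss of any algorithm.}
Condition on the sampled indices, the values of $\vartheta$ at those indices, and the randomness of the algorithm. This fixes $\ha$. Let $U$ be the set of indices that were not sampled, so that $|U|\ge k-\sqrt k$. The values $\vartheta(j)$ for $j\in U$ are still independent and uniform. Hence the variables
\[
Y_j=\frac{\min\{\ed(\ha,x_{j,\vartheta(j)}),2\Lambda\}}{2\Lambda}\in[0,1],\qquad j\in U,
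\]
are independent. The instance formed by the constraints $(j,j,\{(\tau,\tau)\})$, over all $j\in U$ and all $\tau\in S$, has degree $s$ and value $1/s$. By Theorem~\ref{thm:encode}(b),
\[
\sum_{j\in U}\bE[Y_j]\ge|U|\,(1-1/s-s\xi).
\]
By Hoeffding's inequality, the sum of the $Y_j$ falls more than $k/s$ below its mean with probability at most $e^{-2k/s^2}\le e^{-\sqrt k}$. Outside this event,
\[
L(\ha)\ge\frac{2\Lambda}k\sum_{j\in U}Y_j\ge\Big(2-\frac4s-o(1)\Big)\Lambda>(2-\eps)(1+\xi)\Lambda\ge(2-\eps)L(a^*)
\]
for large $N$. The probability bound holds on average over $\vartheta$, and hence for some fixed $\vartheta$.
\end{proof}

The theorem persists if the algorithm returns a list of $K$ strings, for any fixed $K$, and is charged only for the one nearest to the outcome. Indeed, $1-Y_j$ for the list is at most the sum of $1-Y_j$ over its members, so the same proof works with $s>(2K+2)/\eps$.

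\section{Computational Lower Bound}

Polynomially many samples suffice for a ratio close to 1. We now show that they cannot be used efficiently. We rely on the PCP theorem \citep{almss} and the parallel repetition theorem \citep{raz}, applied to formulas with bounded occurrences as in \citet{feige}. They give the following statement.
\begin{itemize}
\item[(LC)] For every $\delta>0$ there are constants $s$ and $\Delta$ such that, for instances with $|S|=s$ and degree at most $\Delta$, it is NP-hard to distinguish $\val(\cE)=1$ from $\val(\cE)\le\delta$.
\end{itemize}

\begin{theorem}\label{thm:time}
Fix $\eps\in(0,1)$. Suppose that a polynomial-time algorithm, given a list of binary strings, returns $\ha$ with $L(\ha)\le(2-\eps)L(a^*)$ under the uniform distribution on the list. Then every problem in $\mathrm{NP}$ can be solved in time $k^{O(\log\log k)}$ on inputs of size $k$.

The same conclusion holds, with randomized algorithms, if a learner with access to samples runs in time polynomial in $N$ and reaches the ratio $2-\eps$ with probability at least $1/2$ under every distribution on binary strings of length at most $N$.
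\end{theorem}

The first part rules out a polynomial-time approximation scheme for the median string problem. It also shows that returning the best input string attains the best possible constant.

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Take an instance $\cE$ from (LC) with $\delta=\eps/4$. Add unused variables so that $k$ is a large power of two. Compute the list $(x_e)_{e\in\cE}$, which has total length $k^{O(\log\log k)}$.

If $\val(\cE)=1$, then Theorem~\ref{thm:encode}(a) shows that the algorithm returns $\ha$ with $L(\ha)\le(2-\eps)(1+\xi)\Lambda$. If $\val(\cE)\le\delta$, then Theorem~\ref{thm:encode}(b) shows that every string has loss at least $(2-\eps/2-2\Delta\xi)\Lambda$. For large $k$, these bounds lie on opposite sides of $(2-3\eps/4)\Lambda$. Computing $L(\ha)$ therefore distinguishes the two cases.

For a learner, we draw its samples from the list ourselves. The resulting test never accepts when $\val(\cE)\le\delta$, and accepts with probability at least $1/2$ when $\val(\cE)=1$.
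\end{proof}

\section{Conclusion}

The factor 2 for learning a median string is optimal for all sample sizes up to $N^{c/\log\log N}$. It is also optimal in polynomial time, unless NP has algorithms running in time $k^{O(\log\log k)}$. We do not determine the exact sample size at which the factor starts to fall, which lies between $N^{\Omega(1/\log\log N)}$ and $O(N)$. Our reduction is slightly superpolynomial, so it does not establish NP-hardness. Finally, the optimal loss in our construction is a vanishing fraction of the string length, and our lower bounds do not cover the regime where it is a constant fraction.

\appendix
\section{Sum-of-Pairs Alignment}\label{apx}

A \textit{multiple alignment} inserts gap symbols into a list of strings so that they become rows of equal length. Its \textit{cost} is the average Hamming distance between two independently chosen rows. \citet{gusfield} approximates the minimum cost within a factor 2.

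\begin{theorem}
For every $\eps\in(0,1)$, a polynomial-time $(2-\eps)$-approximation of the minimum cost for binary strings implies $\mathrm{NP}\subseteq\mathrm{DTIME}(k^{O(\log\log k)})$.
\end{theorem}

\begin{proof}
We use the list $(x_e)_{e\in\cE}$ for an instance from (LC). If $\theta$ satisfies $\cE$, then merging optimal alignments of the $x_e$ with $a_\theta$ gives a multiple alignment of cost at most $2(1+\xi)\Lambda$.

Now let $\val(\cE)\le\delta$, and take a multiple alignment of cost at most $4\Lambda$. Choose a row $e_0$ at average distance at most $4\Lambda$ from the rows. Cut the columns into $\Lambda$ intervals, each containing one block $b_p$ of $x_{e_0}$. Let $w_{e,p}$ be the part of $x_e$ in interval $p$. All but a fraction $4/M$ of the pairs $(e,p)$ have $\ed(b_p,w_{e,p})\le M$. For these pairs, Lemma~\ref{lem:local} defines increasing maps $\phi_e$ as before. We keep those that Lemma~\ref{lem:sound} retains, which make up a fraction $1-o(1)$ of all pairs.

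Fix $p$. Call two kept constraints \textit{close} if the payloads they cover are within Hamming distance 2. Draw $e_1,\dots,e_4$ independently from $\cE$, and consider the event that all are kept and cyclically consecutive ones are close.
\begin{itemize}
\item Every test has a neighbor. So by Lemma~\ref{lem:sound}, two of the four are kept and have the same test with probability at most $6\delta$.
\item If the event occurs with four distinct tests, then (P) gives four paths of two edges that sum to zero. The two edges at each test must cancel, so all four paths pass through one label. This label is determined by $e_1,e_2$ and is adjacent to the test of $e_3$. By Lemma~\ref{lem:sound}, this has probability at most $\delta$.
\end{itemize}
The event thus has probability at most $7\delta$. By two applications of the Cauchy--Schwarz inequality, a random pair of constraints is close with probability at most $(7\delta)^{1/4}$.

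Kept constraints that are not close have $\ed(w_{e,p},w_{e',p})\ge4$, by (P) and Lemma~\ref{lem:local}(ii). Summing over $p$, the cost is at least $4\Lambda(1-(7\delta)^{1/4}-o(1))$. For small $\delta$ and large $k$, this exceeds $(2-\eps)\cdot2(1+\xi)\Lambda$, so the approximation distinguishes the two cases.
\end{proof}

\end{document}
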